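\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PSO}{\mathrm{PSO}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Limits of differential Stein characterizations]{Limits of differential Stein characterizations for tempered stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A two-sided tempered stable distribution (TSD) with indices $\alpha_1,\alpha_2\in[0,1)$ is characterized by a non-local Stein identity. We determine, for all parameter values, whether a differential identity with polynomial coefficients can replace it. Nontrivial identities of this kind exist exactly when both indices are rational. We find their least degree and, for positive indices, their least order. Outside an explicit list of parameters, we construct a different distribution that satisfies all of them. When both indices are positive, a characterization exists only if they are equal to the same one of the eight numbers $\frac12,\frac23,\frac34,\frac45,\frac67,\frac89,\frac{10}{11},\frac{12}{13}$. For CGMY distributions with index in $[0,1)$, it exists exactly at $0,\frac12,\frac23$ and $\frac34$.
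\end{abstract}

\maketitle

\section{Introduction}

\noindent
Stein's method for a probability approximation starts from an operator that characterizes the target. Most operators in use for continuous targets are differential operators with polynomial coefficients, called polynomial Stein operators. They are convenient for couplings and for Malliavin calculus. Gaunt \cite{gaunt} obtained one for the variance-gamma distribution, Arras {\it et al.} \cite{aaps} for linear combinations of gamma random variables (rvs), and Azmoodeh {\it et al.} \cite{agg1} for Gaussian polynomials.

\vskip 2ex
\noindent
Tempered stable distributions (TSD) include the variance-gamma, bilateral-gamma, CGMY and KoBoL families, see \cite{kt}. Barman, Upadhye and Vellaisamy \cite{buv} base their study of TSD on a Stein identity that contains an integral against the L\'evy measure, as in Arras and Houdr\'e \cite{ah}. For the variance-gamma subfamily, which is one of their examples, Gaunt's operator removes the integral. This raises the question of how far into the family of TSD such an improvement extends.

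\vskip 2ex
\noindent
The closest earlier work is that of Azmoodeh, Gasbarra and Gaunt. In \cite{agg2} they prove that many polynomial Stein operators are characterizing, by an asymptotic analysis of the differential equation for the characteristic function (cf). They also exhibit an operator shared by the normal and semicircle distributions. In \cite{agg3} they show that a nonzero polynomial Stein operator exists exactly when the cf satisfies a linear differential equation with polynomial coefficients, and that any two such targets share an operator. These negative results concern individual operators, and a better operator may still characterize the target. Here we decide whether {\it any} operator does.

\vskip 2ex
\noindent
We treat the whole six-parameter family of \cite{buv}, in which $\alpha_1,\alpha_2\in[0,1)$. Nonzero polynomial Stein operators exist exactly when both indices are rational. If the denominators are $q_1$ and $q_2$, the least degree is $q_1q_2$, and for positive indices the least order is $2q_1q_2-q_1-q_2$. Our main result, Theorem \ref{main}, lists all TSD that have a characterizing polynomial Stein operator. If both indices are positive, they must coincide and take one of eight values, the largest being $12/13$, and the ratio of the two intensities must lie in an explicit set. For each TSD outside the list, we construct another distribution that satisfies all its polynomial Stein identities. For those TSD, neither the characterization in \cite{buv} nor its estimates for the solution of the Stein equation have a polynomial counterpart.

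\vskip 2ex
\noindent
Section \ref{pre} collects notation and two preliminary lemmas. Section \ref{ops} describes the polynomial Stein operators of a TSD and the distributions that satisfy them. Section \ref{char} contains the classification and two examples.

\section{Preliminary results}\label{pre}

\subsection{Tempered stable distributions and their branches}
Let $m_\ell,\lambda_\ell>0$ and $\alpha_\ell\in[0,1)$ for $\ell=1,2$. Throughout, $X\sim\text{TSD}(m_1,\alpha_1,\lambda_1,m_2,\alpha_2,\lambda_2)$. That is, $X$ has cf $\phi_{ts}(z)=\exp\int_\R(e^{izu}-1)\nu_{ts}(du)$, where
\[
\nu_{ts}(du)=\Big(\frac{m_1e^{-\lambda_1u}}{u^{1+\alpha_1}}\mathbf I_{(0,\infty)}(u)+\frac{m_2e^{-\lambda_2|u|}}{|u|^{1+\alpha_2}}\mathbf I_{(-\infty,0)}(u)\Big)du.
\]
The CGMY distributions are those with $\alpha_1=\alpha_2$ and $m_1=m_2$. By \cite[Proposition 3.1]{buv}, $X$ is characterized by
\begin{equation}\label{nonlocal}
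\E\Big(Xf(X)-\int_\R uf(X+u)\nu_{ts}(du)\Big)=0,\qquad f\in\mathcal S(\R),
\end{equation}
where $\mathcal S(\R)$ is the Schwartz space. Passing to $-X$ exchanges the two triples of parameters. We therefore assume that
\begin{equation}\label{order}
\alpha_1\ge\alpha_2,\qquad\text{and}\qquad r:=m_1/m_2\ge1\ \text{ if }\alpha_1=\alpha_2.
\end{equation}

Put $w_1=\lambda_1-s$ and $w_2=\lambda_2+s$. Their principal powers are holomorphic on $\Omega=\C\setminus((-\infty,-\lambda_2]\cup[\lambda_1,\infty))$. Let $G_\ell=\{e^{2\pi ik\alpha_\ell}:k\in\mathbb Z\}$. If $\alpha_\ell$ is rational with reduced denominator $q_\ell$, this is the group of $q_\ell$-th roots of unity. Here $q_\ell=1$ when $\alpha_\ell=0$. For $\omega=(\omega_1,\omega_2)\in G_1\times G_2$, define the {\it branch}
\[
M_\omega=F_{1,\omega_1}F_{2,\omega_2},\qquad
F_{\ell,\omega_\ell}(s)=\begin{cases}\exp(-a_\ell\omega_\ell w_\ell^{\alpha_\ell}),&\alpha_\ell>0,\\ w_\ell^{-m_\ell},&\alpha_\ell=0,\end{cases}
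\]
where $a_\ell=m_\ell\Gamma(1-\alpha_\ell)/\alpha_\ell$. Write $M=M_{(1,1)}$, and let $V$ be the complex linear span of the branches. Evaluating the L\'evy integral gives the first of the identities
\begin{equation}\label{sym}
\phi_{ts}(z)=M(iz)/M(0),\qquad M_\omega(\bar s)=\overline{M_{\bar\omega}(s)},
\end{equation}
and the second is immediate.

\subsection{Polynomial Stein operators}
To an operator with finitely many real coefficients $b_{jk}$ we associate an operator in the variable $s$:
\[
\B f(x)=\sum_{j,k}b_{jk}x^kf^{(j)}(x),\qquad \widehat\B=\sum_{j,k}b_{jk}s^j\partial^k,\quad \partial=\frac d{ds}.
\]
The largest $j$ that occurs is the {\it order} of $\B$, and the largest $k$ is its {\it degree}.

\begin{defn}
For a rv $W$, let $\PSO(W)$ be the set of all $\B$ with $\E\B f(W)=0$ for every $f\in\mathcal S(\R)$. An operator $\B\in\PSO(X)$ is {\it characterizing} if $\B\in\PSO(W)$ implies $W\overset d=X$. A {\it companion} of $X$ is a rv $W$ with $\PSO(X)\subseteq\PSO(W)$ whose distribution differs from that of $X$.
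\end{defn}

\noindent
The first two notions follow \cite{agg3}. The next lemma is the correspondence used in \cite{agg2,agg3}, in a form that needs no moments.

\begin{lem}\label{fourier}
We have $\B\in\PSO(W)$ if and only if $iz\mapsto\E e^{izW}$ is a distributional solution of $\widehat\B y=0$ on $i\R$. In particular, $\B\in\PSO(X)$ if and only if $\widehat\B M=0$ on $\Omega$.
\end{lem}
\begin{proof}
Write $f(x)=\int g(z)e^{izx}dz$ with $g\in\mathcal S(\R)$. Since $\B e^{sx}=\widehat\B e^{sx}$, integration by parts gives $\E\B f(W)=\int(\widehat\B^{\,t}g)(z)\,\E e^{izW}dz$, where $\widehat\B^{\,t}$ is the transpose in the variable $z=s/i$. This proves the first claim. The second follows from the identity theorem.
\end{proof}

\subsection{An oscillatory integral}
The following estimate is classical, see Wainger \cite{wainger}. We include a proof of the uniform version that we need.

\begin{lem}\label{osc}
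Let $0<\alpha<1$, $\tau\in\R\setminus\{0\}$ and $\kappa\ge0$. Let $H$ be smooth, vanish for $v\le1$, and satisfy $|H^{(n)}(v)|\le C_nv^{-\kappa-n}$ for all $n\ge0$. Let
$J(x)=\int e^{i(\tau v^\alpha-xv)}H(v)dv$, as a tempered distribution.
\begin{enumerate}
\item[(i)] If $\kappa\ge1-\alpha/2$, then $J$ is a bounded function.
\item[(ii)] If $H$ vanishes for $v\ge R$ and $|x|R^{1-\alpha}<\alpha|\tau|/8$, then $|J(x)|\le C$, where $C$ depends only on $\alpha$, $\tau$ and the $C_n$.
\end{enumerate}
\end{lem}
\begin{proof}
Choose a smooth $\psi$ supported in $[1/2,2]$ with $\sum_{j\ge0}\psi(2^{-j}v)=1$ for $v\ge1$. Then $J=\sum_jJ_j$, where
\[
J_j(x)=2^{j(1-\kappa)}\int_{1/2}^2e^{i2^{j\alpha}\Phi(u)}A_j(u)du,\qquad \Phi(u)=\tau u^\alpha-2^{j(1-\alpha)}xu.
\]
Each derivative of $A_j(u)=2^{j\kappa}H(2^ju)\psi(u)$ is bounded uniformly in $j$. As $|\Phi''|$ is bounded below, van der Corput's lemma \cite[Chapter VIII, \S1]{stein} bounds the integral by $C2^{-j\alpha/2}\int|A_j'|$. Hence $|J_j(x)|\le C2^{j(1-\alpha/2-\kappa)}$.

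Call $j$ critical if $2^{j(1-\alpha)}|x|/(\alpha|\tau|)\in[1/4,4]$. For other $j$ we have $|\Phi'|\ge\alpha|\tau|/4$, and repeated integration by parts gives $|J_j(x)|\le C2^{-j}$. The number of critical $j$ is bounded uniformly in $x$, which proves (i). In (ii) we may take $\kappa=0$. Only those $j$ with $2^j\le2R$ contribute, and none of them is critical.
\end{proof}

\section{Polynomial Stein operators for tempered stable distributions}\label{ops}

\subsection{Existence, degree and order}
For stable densities, it is classical that rational indices lead to differential equations, see \cite{zol}. Our first result gives sharp lower bounds on the size of a polynomial Stein operator for a TSD.

\begin{thm}\label{size}
We have $\PSO(X)\ne\{0\}$ if and only if $\alpha_1$ and $\alpha_2$ are rational. In that case:
\begin{enumerate}
\item[(i)] The branches form a basis of $V$, and $\widehat\B$ vanishes on $V$ for every $\B\in\PSO(X)$.
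\item[(ii)] The least degree of a nonzero element of $\PSO(X)$ is $q_1q_2$.
\item[(iii)] If $\alpha_1,\alpha_2>0$, the least order of a nonzero element is $T=2q_1q_2-q_1-q_2$.
\end{enumerate}
\end{thm}
\begin{proof}
Analytic continuation around $w_\ell=0$ replaces $\omega_\ell$ by $\omega_\ell e^{2\pi i\alpha_\ell}$ in $M_\omega$, up to a nonzero constant factor. So $\widehat\B M=0$ implies that $\widehat\B$ vanishes on $V$. If $\alpha_\ell$ is irrational, the $F_{\ell,\omega_\ell}$ are infinitely many distinct exponentials in the variable $w_\ell^{\alpha_\ell}$. Then $\dim V=\infty$, which forces $\B=0$.

Now let both indices be rational. For $0\le j<q_\ell$, put
\[
E_{\ell,j}=\sum_{n\ge0,\ n\equiv j\ (\mathrm{mod}\ q_\ell)}\frac{(-a_\ell w_\ell^{\alpha_\ell})^n}{n!}\qquad(\alpha_\ell>0).
\]
This is $w_\ell^{j\alpha_\ell}$ times a nonzero entire function. Put $E_{\ell,0}=w_\ell^{-m_\ell}$ if $\alpha_\ell=0$. Since $F_{\ell,\omega_\ell}=\sum_j\omega_\ell^jE_{\ell,j}$, the products $E_{1,j}E_{2,k}$ span $V$. They are joint eigenfunctions of the two continuations, with distinct pairs of eigenvalues. Hence $\dim V=q_1q_2$. This proves (i) and the lower bound in (ii).

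Let $L_0$ be the monic differential operator of order $q_1q_2$ with solution space $V$. By Cramer's rule, its coefficients are rational expressions in the algebraic functions $\partial^kM_\omega/M_\omega$. Both continuations preserve $V$, so these coefficients are single-valued, and hence rational. They are real by \eqref{sym}. Clearing denominators proves (ii).

For (iii), let $\widehat\B=\sum_{k\le n}P_k(s)\partial^k$ vanish on $V$, with $P_n\ne0$. We use the index theorem of Perron and Malgrange \cite{mal}: if $P_n$ has a zero of multiplicity $v$ at a point, then at least $n-v$ independent solutions are holomorphic there. The solution space on a small slit disc at $\lambda_1$ has dimension $n$. The products $E_{1,j}E_{2,k}$ with $j\ge1$ span a subspace of dimension $(q_1-1)q_2$, in which continuation around $\lambda_1$ fixes only $0$. Thus $P_n$ vanishes to order at least $(q_1-1)q_2$ at $\lambda_1$. Likewise, it vanishes to order at least $q_1(q_2-1)$ at $-\lambda_2$. So the order of $\B$ is at least $\deg P_n\ge T$.

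Conversely, consider the complex operators $L=\sum_{j\le T,\,k\le n}b_{jk}s^j\partial^k$. They form a space of dimension $(T+1)(n+1)$. Near $\lambda_1$, the function $L(E_{1,j}E_{2,k})$ is holomorphic if $j=0$. Otherwise it is $w_1^{j\alpha_1-n}$ times a holomorphic function, and $n$ linear conditions on $L$ make it bounded. The same holds at $-\lambda_2$. After $Tn$ conditions in all, we are left with a space of dimension greater than $n$. For $L$ in this space, each $LM_\omega/M_\omega$ is bounded near both points. It is also $O(|s|^T)$ at infinity, because $\alpha_\ell<1$. Write
\[
LM/M=\sum_{0\le j<q_1,\ 0\le k<q_2}R_{jk}(s)\,w_1^{j/q_1}w_2^{k/q_2},
\]
where the $R_{jk}$ are rational with finite poles only at $\lambda_1$ and $-\lambda_2$. Each summand is a linear combination of the continuations $LM_\omega/M_\omega$, so it obeys the same bounds. Hence $R_{jk}$ is a polynomial of degree at most $T$. The map $L\mapsto LM/M$ therefore has rank at most $q_1q_2(T+1)$, and it has a nonzero kernel for large $n$. Taking real or imaginary parts of the coefficients completes the proof.
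\end{proof}

\subsection{The distributions that satisfy the Stein identities}
In the rest of this section both indices are rational. The operator $L_0$ may have apparent singularities on $i\R$, at which a distributional solution could pass from one element of $V$ to another. We remove them by the classical device of adjoining solutions (see \cite{cks}), and we choose new solutions that are unbounded on $i\R$.

\begin{pro}\label{reduce}
There is $\B_*\in\PSO(X)$ such that the following are equivalent for every rv $W$:
\begin{enumerate}
\item[(i)] $\B_*\in\PSO(W)$;
\item[(ii)] $\PSO(X)\subseteq\PSO(W)$;
\item[(iii)] $\E e^{izW}=y(iz)$ for some $y\in V$ and all $z\in\R$.
\end{enumerate}
\end{pro}
\begin{proof}
For any $\B_*\in\PSO(X)$, Lemma \ref{fourier} and Theorem \ref{size} give (iii)$\Rightarrow$(ii)$\Rightarrow$(i).

To construct $\B_*$, suppose that $U=V\oplus\operatorname{span}(g_1,\dots,g_N)$, where $g_k=P_k(s)e^{-ks^2}$ with $P_k$ a nonzero real polynomial. Suppose also that $U$ is the solution space of a monic operator $L$ of order $n$ with coefficients in $\R(s)$. We start with $N=0$ and $L=L_0$. Let $\Delta$ be the Wronskian of $U$. It is holomorphic on $\Omega$, and $-\Delta'/\Delta$ is a coefficient of $L$. So its zeros are finite in number, and they are exactly the poles of the coefficients of $L$ in $\Omega$.

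For a real polynomial $P$ of degree at most $2n+1$, put $g=Pe^{-(N+1)s^2}$. We claim that, for almost every $P$, the function $Lg$ has no zero on $i\R$ and has a pole at each zero of $\Delta$ on $i\R$. There are three kinds of points $s_0\in i\R$ to consider.

If $s_0\ne0$ and $\Delta(s_0)\ne0$, Hermite interpolation at $s_0$ and $\bar s_0$ shows that $P\mapsto Lg(s_0)$ maps onto $\C$. Its kernel has real codimension two and varies smoothly with $s_0$, so the union of these kernels is a null set. If $s_0=0$ and $\Delta(0)\ne0$, the condition $Lg(0)=0$ defines a proper subspace. If $\Delta(s_0)=0$, the $P$ for which $Lg$ is holomorphic at $s_0$ again form a proper subspace. Indeed, the functions $s^je^{-(N+1)s^2}$, $0\le j\le n$, have a nowhere vanishing Wronskian, so otherwise Cramer's rule would make all coefficients of $L$ holomorphic at $s_0$. This proves the claim.

For such a $P$, the space $U\oplus\C g$ is the solution space of $(\partial-(Lg)'/Lg)L$, whose coefficients lie in $\R(s)$. Its Wronskian is $\Delta\cdot Lg$. If $\Delta$ has zeros on $i\R$, then $\Delta\cdot Lg$ has fewer, counted with multiplicity. After finitely many steps none remains. Multiply the last operator by the least common denominator of its coefficients, and call the result $\widehat\B_*$.

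The leading coefficient of $\widehat\B_*$ has no zero on $i\R$. Hence every distributional solution there is classical and belongs to the last space $U$. On $i\R$, the elements of $V$ are $O(e^{|z|})$, whereas $|g_k(iz)|=|P_k(iz)|e^{kz^2}$. A bounded solution therefore lies in $V$, and (i)$\Rightarrow$(iii).
\end{proof}

\subsection{Properties of the branches}
It remains to find the cfs in $V$. Assume that $\alpha:=\alpha_1=p/q>0$, in lowest terms. Then $X$ is the difference of two independent, positive, unbounded rvs, and the first has a bounded continuous density that is positive on $(0,\infty)$. So $X$ has a continuous density $g_X$ that is positive on $\R$. The following lemma produces companions.

\begin{lem}\label{build}
Let $y=\sum\beta_\omega M_\omega\notin\C M$, where $\beta_{\bar\omega}=\overline{\beta_\omega}$ and only branches bounded on $i\R$ occur. Suppose that
\[
y(iz)=b+\int_\R e^{izx}g(x)dx
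\]
in the sense of distributions, with $b\ge0$ and $g$ bounded. Then $|g|\le Cg_X$ almost everywhere. For all small $\varepsilon>0$,
\begin{equation}\label{comp}
\frac{\phi_{ts}(z)+\varepsilon y(iz)}{1+\varepsilon y(0)}
\end{equation}
is the cf of a companion of $X$ with exponentially decaying tails.
\end{lem}
\begin{proof}
Let $M_\omega$ be bounded on $i\R$, and let $\mu_\omega$ be the tempered distribution with transform $M_\omega(iz)$. Take $f\in C_c^\infty(\delta,\infty)$ with $\delta>0$, and put $\tilde f(s)=\int f(x)e^{-sx}dx$. Then
\[
\langle\mu_\omega,f\rangle=\frac1{2\pi i}\int_{i\R}M_\omega(s)\tilde f(s)ds,\qquad |\tilde f(s)|\le\frac{Ce^{-\delta\re s}}{1+|s|^2}\quad(\re s\ge0).
\]
We have $M_\omega'/M_\omega\to0$ and $\log|M_\omega(s)|=o(|s|)$ as $|s|\to\infty$. Therefore $|M_\omega(t+iz)|\le Ce^{\delta t/2}$ for $t\ge0$ and large $|z|$, and the integrals along the rays $\{t\pm iZ:t\ge0\}$ tend to $0$ as $Z\to\infty$. By Cauchy's theorem, the contour can be folded onto a loop $\mathcal L$ around $[\lambda_1,\infty)$. Thus
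\[
\mu_\omega(x)=\frac1{2\pi i}\int_{\mathcal L}M_\omega(s)e^{-sx}ds,\qquad x>0.
\]
Near $\lambda_1$, the function $M_\omega$ is a convergent power series in $w_1^{1/q}$ that begins with $F_{2,\omega_2}(\lambda_1)(1-a_1\omega_1w_1^{\alpha_1})$. By Watson's lemma for loop integrals \cite[Chapter 4]{olver}, the asymptotic expansion as $x\to\infty$ is obtained term by term, with $w_1^\beta$ contributing $x^{-1-\beta}e^{-\lambda_1x}/\Gamma(-\beta)$. The constant term contributes nothing. Hence
\[
\mu_\omega(x)\sim A_\omega x^{-1-\alpha_1}e^{-\lambda_1x},\qquad A_\omega\ne0.
\]
In the same way, as $x\to-\infty$, $\mu_\omega(x)$ is asymptotic to a nonzero multiple of $|x|^{-1-\alpha_2}e^{-\lambda_2|x|}$ if $\alpha_2>0$, and of $|x|^{m_2-1}e^{-\lambda_2|x|}$ if $\alpha_2=0$.

These estimates apply in particular to $g_X=\mu_{(1,1)}/M(0)$. So $|g|\le Cg_X$ outside a compact set. On that set, $g$ is bounded and $g_X$ is bounded below. Also, $g$ is real by \eqref{sym}. For small $\varepsilon$, then, $\varepsilon b\delta_0+(g_X+\varepsilon g)dx$ is a positive measure, and its normalization has cf \eqref{comp}. This cf differs from $\phi_{ts}$ because $y\notin\C M$. Proposition \ref{reduce} completes the proof.
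\end{proof}

Next we exclude branches. Boundedness of a cf is not enough for this, since a branch may oscillate without growing, and so we use positive definiteness. Say that $H$ has {\it type} $\kappa$ if $H(z)=z^{-\kappa}Q(z^{-1/q})$ for large $z$, where $Q$ is holomorphic near $0$ and $Q(0)\ne0$.

\begin{lem}\label{pd}
Suppose that the cf $\phi$ of a rv $W$ satisfies $\phi(z)=\sum_ce^{-cz^\alpha}H_c(z)$ for large $z$. Here $c$ runs over finitely many distinct nonzero complex numbers, and $H_c$ has type $\kappa_c\ge0$. Then $\re c\ge0$ for every $c$, and $\kappa_c\ge1-\alpha/2$ whenever $\re c=0$.
\end{lem}
\begin{proof}
Write $H_c(z)\sim A_cz^{-\kappa_c}$. Suppose that some $\re c$ is negative. Among the $c$ with least real part, keep those with least $\kappa_c$. Since $\phi$ is bounded, the sum of $A_ce^{-it\im c}$ over these $c$ tends to $0$ as $t=z^\alpha\to\infty$. This is impossible, as its mean square is $\sum|A_c|^2>0$.

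After relabelling, we therefore have
\[
\phi(z)=\sum_\tau e^{i\tau z^\alpha}H_\tau(z)+O(e^{-\delta z^\alpha})
\]
with $\delta>0$ and distinct real $\tau\ne0$. Let $\kappa=\kappa_{\tau_0}$ be the least type in this sum, and suppose that $\kappa<1-\alpha/2$. Choose $\theta$ with $\max(\kappa,1-\alpha)<\theta<1-\alpha/2$. For large $N$, put $R=N^\theta$ and $x=\alpha\tau_0N^{\alpha-1}$. Fix an even real $K\in C_c^\infty(-1,1)$ whose Fourier transform satisfies $\widehat K\ge0$ and $\widehat K(0)=1$. Define
\[
I(\xi)=\int_\R\phi(\xi+v)e^{-ivx}K(v/R)dv=R\,\E\big[e^{i\xi W}\widehat K(R(W-x))\big].
\]
The last expression shows that $|I(N)|\le I(0)$.

Since $R^2N^{\alpha-2}\to0$, we have $(N+v)^\alpha=N^\alpha+\alpha N^{\alpha-1}v+o(1)$ uniformly for $|v|\le R$. Hence
\[
I(N)=\sum_\tau RN^{-\kappa_\tau}\Big(A_\tau e^{i\tau N^\alpha}\widehat K\big(\alpha(\tau-\tau_0)RN^{\alpha-1}\big)+o(1)\Big)+o(1).
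\]
As $RN^{\alpha-1}\to\infty$, the term $\tau=\tau_0$ dominates, and $|I(N)|\sim|A_{\tau_0}|N^{\theta-\kappa}\to\infty$.

On the other hand, fix a smooth $\chi$ that is $0$ for $v\le v_0$ and $1$ for $v\ge v_0+1$, with $v_0$ large. Using $\phi(-v)=\overline{\phi(v)}$, we get
\[
I(0)=2\re\sum_\tau\int e^{i(\tau v^\alpha-xv)}\chi(v)H_\tau(v)K(v/R)dv+O(1).
\]
The amplitudes satisfy the bounds of Lemma \ref{osc} uniformly in $R$, and $|x|R^{1-\alpha}\to0$. Part (ii) of that lemma gives $I(0)=O(1)$, a contradiction.
\end{proof}

Now suppose that $\alpha_2\in\{0,\alpha\}$, and put $\gamma=\pi\alpha/2$. At $s=iz$ we have $w_1=-iz(1+i\lambda_1/z)$ and $w_2=iz(1-i\lambda_2/z)$. So, for large $z>0$,
\begin{equation}\label{asym}
M_\omega(iz)=e^{-c_\omega z^\alpha}h_\omega(z),\qquad
c_\omega=\begin{cases}a_1\omega_1e^{-i\gamma},&\alpha_2=0,\\ a_1\omega_1e^{-i\gamma}+a_2\omega_2e^{i\gamma},&\alpha_2=\alpha.\end{cases}
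\end{equation}
If $\alpha_2=0$, then $h_\omega$ has type $m_2$. If $\alpha_2=\alpha$, it has type $0$, and
\begin{equation}\label{next}
\begin{aligned}
h_\omega(z)&=1+c'_\omega z^{\alpha-1}+O(z^{2\alpha-2}),\\
c'_\omega&=-i\alpha\big(\lambda_1a_1\omega_1e^{-i\gamma}-\lambda_2a_2\omega_2e^{i\gamma}\big).
\end{aligned}
\end{equation}
Define $\rho_\omega=\min(\re c_\omega,\re c_{\bar\omega})$. By \eqref{sym}, a branch with $\rho_\omega>0$ decays rapidly at both ends of $i\R$.

\begin{cor}\label{exclude}
Suppose that $\alpha_2\in\{0,\alpha\}$ and that no $c_\omega$ is zero. If $\sum\beta_\omega M_\omega(iz)$ is a cf, then $\rho_\omega\ge0$ whenever $\beta_\omega\ne0$. The inequality is strict unless $\alpha_2=0$ and $m_2\ge1-\alpha/2$.
\end{cor}
\begin{proof}
By \eqref{sym} and linear independence, $\beta_{\bar\omega}=\overline{\beta_\omega}$. So it suffices to consider $\re c_\omega$. If $\alpha_2=0$, the $c_\omega$ are distinct, and Lemma \ref{pd} applies with every type equal to $m_2$.

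Let $\alpha_2=\alpha$, and group the nonzero terms by the value $c$ of $c_\omega$. A group has at most two terms, because $a_1\omega_1e^{-i\gamma}$ lies on the two distinct circles $|w|=a_1$ and $|w-c|=a_2$. Since $\lambda_1+\lambda_2\ne0$, the pair $(c_\omega,c'_\omega)$ determines $\omega$. By \eqref{next}, the sum of $\beta_\omega h_\omega$ over a group therefore has type $0$ or $1-\alpha$. Both are less than $1-\alpha/2$, and Lemma \ref{pd} gives $\re c>0$.
\end{proof}

\section{Characterization of tempered stable distributions}\label{char}

\noindent
We can now state the classification. For odd $q$, let $q^*$ be the largest integer with $q^*\le q$ and $q^*\equiv1\pmod4$.

\begin{thm}\label{main}
Let $X\sim\mathrm{TSD}(m_1,\alpha_1,\lambda_1,m_2,\alpha_2,\lambda_2)$ with $\alpha_1,\alpha_2\in[0,1)$, labelled as in \eqref{order}. Then $X$ has a characterizing polynomial Stein operator if and only if one of the following holds.
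\begin{enumerate}
\item[(i)] $\alpha_1=\alpha_2=0$.
\item[(ii)] $\alpha_2=0$ and $\alpha_1=p/q>0$ in lowest terms, where either $q-p\le3$, or $q-p=4$ and $m_2<1-\alpha_1/2$.
\item[(iii)] $\alpha_1=\alpha_2\in\{1/2,3/4\}$ and $m_1=m_2$.
\item[(iv)] $\alpha_1=\alpha_2=1-1/q$ with $q\in\{3,5,7,9,11,13\}$, and
\begin{equation}\label{window}
\frac{\sin(q^*\pi/(2q))}{\sin(3\pi/(2q))}\le\frac{m_1}{m_2}\le1+2\cos\frac\pi q.
\end{equation}
\end{enumerate}
In all other cases, $X$ has a companion with exponentially decaying tails.
\end{thm}

\noindent
The ranges of $r=m_1/m_2\ge1$ in (iv), rounded to three decimals, are as follows.
\[
\begin{array}{c|cccccc}
\alpha_1=\alpha_2&2/3&4/5&6/7&8/9&10/11&12/13\\ \hline
\text{least }r&1&1.236&1.445&2&2.310&2.820\\
\text{greatest }r&2&2.618&2.802&2.879&2.919&2.942
\end{array}
\]

\begin{proof}
If an index is irrational, then $\PSO(X)=\{0\}$, and any rv with a different distribution is a companion. Let both indices be rational. By Proposition \ref{reduce}, a characterizing operator exists exactly when $\phi_{ts}$ is the only cf given by an element of $V$. This holds if $\alpha_1=\alpha_2=0$, since then $V=\C M$. This case is known, see \cite{aaps} and \cite[Theorem 2.1]{agg2}.

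From now on, let $\alpha=\alpha_1=p/q>0$ and $d=q-p$. If a branch $M_\omega$ with $\omega\ne(1,1)$ decays rapidly on $i\R$, then $y=M_\omega+M_{\bar\omega}$ has a bounded inverse Fourier transform, and Lemma \ref{build} gives a companion. We use this repeatedly.

\vskip 1ex
\noindent{\it Case 1: $\alpha_1>\alpha_2>0$.} For any $\omega_2\ne1$ in $G_2$,
\[
\log|M_{(1,\omega_2)}(iz)|\sim-a_1\cos(\gamma)|z|^{\alpha_1}\qquad(|z|\to\infty).
\]
So a companion exists.

\vskip 1ex
\noindent{\it Case 2: $\alpha_2=0$.} If $\omega_1=e^{i\theta}$ with $|\theta|\le\pi$, then $\rho_\omega=a_1\cos(|\theta|+\gamma)$. This has the sign of $\pi d/(2q)-|\theta|$. The least nonzero value of $|\theta|$ is $2\pi/q$. Thus the largest $\rho_\omega$ with $\omega\ne(1,1)$ is negative for $d\le3$, zero for $d=4$, and positive for $d\ge5$.

Corollary \ref{exclude} now gives uniqueness under (ii), and a companion exists for $d\ge5$. If $d=4$ and $m_2\ge1-\alpha/2$, take $\theta=2\pi/q$. The branch $M_\omega$ is bounded on $i\R$. By \eqref{asym} and Lemma \ref{osc}(i), its inverse Fourier transform is bounded. So Lemma \ref{build} applies to $M_\omega+M_{\bar\omega}$.

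\vskip 1ex
In the remaining cases $\alpha_2=\alpha$, so that $a_1/a_2=r$. For $\omega=(e^{i\theta_1},e^{i\theta_2})$,
\begin{equation}\label{rho}
\rho_\omega/a_2=(r\cos\theta_1+\cos\theta_2)\cos\gamma-|r\sin\theta_1-\sin\theta_2|\sin\gamma.
\end{equation}
Write $\theta_1=2\pi j/q$, $\theta_2=2\pi k/q$ and $\sigma_n=\sin(n\pi/(2q))$. Since $\gamma=\pi/2-\pi d/(2q)$, the condition $\rho_\omega>0$ is equivalent to
\begin{equation}\label{good}
r\sigma_{4j+d}>\sigma_{4k-d}\qquad\text{and}\qquad r\sigma_{4j-d}<\sigma_{4k+d}.
\end{equation}
Call $(j,k)\not\equiv(0,0)\pmod q$ {\it admissible} if it satisfies \eqref{good}. Each admissible pair yields a companion.

\vskip 1ex
\noindent{\it Case 3: $\alpha_2=\alpha$ and $d\ge2$.} Here $4+d\le2q$ and $|4-d|\le d<q$. So $\sigma_{4+d}\ge0$ and $\sigma_{4-d}\le\sigma_d$, with equality in the latter only for $d=2$. Hence $(0,1)$ is admissible unless $d=2$ and $r=1$. In that situation $q$ is odd, and \eqref{rho} shows that $(1,1)$ is admissible for $q\ge5$.

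This leaves $\alpha=1/3$ and $a_1=a_2=a$. With $\zeta=e^{2\pi i/3}$, take
\[
y=e^{-i\pi/6}\big(M_{(\bar\zeta,1)}+M_{(1,\bar\zeta)}\big)+e^{i\pi/6}\big(M_{(\zeta,1)}+M_{(1,\zeta)}\big).
\]
We have $c_{(\bar\zeta,1)}=c_{(1,\zeta)}=0$, while $c_{(\zeta,1)}$ and $c_{(1,\bar\zeta)}$ have positive real parts. So all four branches are bounded on $i\R$. By \eqref{next},
\[
e^{-i\pi/6}c'_{(\bar\zeta,1)}=\tfrac i3a(\lambda_1+\lambda_2)=-e^{i\pi/6}c'_{(1,\zeta)}.
\]
The terms in $z^{-2/3}$ cancel, and $y(iz)=\sqrt3+O(|z|^{-4/3})$ as $|z|\to\infty$. Lemma \ref{build} applies with $b=\sqrt3$.

\vskip 1ex
\noindent{\it Case 4: $\alpha_2=\alpha$ and $d=1$.} If $c_\omega=0$, then $\omega_1/\omega_2=e^{i\pi(1+\alpha)}$. This is not a $q$-th root of unity, since $p+q$ is odd. So Corollary \ref{exclude} applies, and uniqueness holds exactly when no pair is admissible.

Let $q$ be even. By \eqref{rho}, the pair $(0,q/2)$ is admissible if $r>1$, and $(1,1)$ is admissible if $r=1$ and $q\ge6$. Suppose that $r=1$ and $q\in\{2,4\}$. An admissible pair needs $\cos\theta_1+\cos\theta_2>0$. This forces $q=4$, with one angle $0$ and the other $\pm\pi/2$. But then $\rho_\omega/a_2=\cos(3\pi/8)-\sin(3\pi/8)<0$. This gives (iii).

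Let $q$ be odd, and take $|j|,|k|\le(q-1)/2$. Admissibility is unchanged under $(j,k)\mapsto(-j,-k)$, so we may assume that $j\ge0$. The reflection $n\mapsto2q-n$ preserves both $\sigma_n$ and the residue of an odd $n$ modulo $4$. As $\sigma_n$ increases for $0\le n\le q$, we obtain
\begin{equation}\label{sig}
\sigma_{4n-1}\ge\sigma_3,\qquad 0<\sigma_{4n+1}\le\sigma_{q^*}\qquad(1\le n\le(q-1)/2).
\end{equation}

If $j=0$, we may take $k\ge1$. The second inequality in \eqref{good} then holds automatically. By \eqref{sig}, the first holds for some $k$ if and only if $r>\sigma_3/\sigma_1$.

If $j\ge1$, the second inequality forces $r<\sigma_{q^*}/\sigma_3$, by \eqref{sig} and because $\sigma_{4k+1}\le\sigma_1$ for $k\le0$. Conversely, suppose that $1\le r<\sigma_{q^*}/\sigma_3$, so that $q\ge5$. Let $k\ge1$ be least with $r\sigma_3<\sigma_{4k+1}$. Then $4k+1\le q^*$. If $k=1$, we have $r\sigma_5>\sigma_3$. If $k\ge2$, the minimality of $k$ and the strict log-concavity of the sine give
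\[
r\sigma_5\ge\sigma_{4k-3}\,\sigma_5/\sigma_3>\sigma_{4k-1}.
\]
In both situations $(1,k)$ is admissible.

Thus uniqueness holds exactly when $\sigma_{q^*}/\sigma_3\le r\le\sigma_3/\sigma_1$. This is \eqref{window}, since $\sigma_3/\sigma_1=1+2\cos(\pi/q)$. For $q\ge15$ the interval is empty, because
\[
\frac{\sigma_{q^*}}{\sigma_3}\ge\frac{\sigma_{q-2}}{\sigma_3}\ge\frac{\cos(\pi/15)}{\sin(\pi/10)}>3>\frac{\sigma_3}{\sigma_1}.
\]
This gives (iv) and finishes the proof.
\end{proof}

For $h\in C_c^\infty(\R)$, the Stein equation associated with \eqref{nonlocal} has a solution with all derivatives bounded, see \cite[Theorem 3.8 and Lemma 3.9]{buv}. Outside the list in Theorem \ref{main}, even a much weaker property fails for every polynomial Stein operator.

\begin{cor}
Suppose that none of (i)--(iv) holds. Then there is $h\in C_c^\infty(\R)$ with the following property. For every $\B\in\PSO(X)$, of order $n$ say, the equation $\B f=h-\E h(X)$ has no solution $f\in C^n(\R)$ for which $f,\dots,f^{(n)}$ grow at most polynomially.
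\end{cor}
\begin{proof}
Take a companion $W$ with exponentially decaying tails, and choose $h$ with $\E h(W)\ne\E h(X)$. By truncation and mollification, $\E\B f(W)=0$ for every $f$ of the stated kind. A solution would therefore give $\E h(W)=\E h(X)$.
\end{proof}

\begin{rem}\label{moments}
Companions can also share moments with $X$. Suppose that the indices are rational, $\alpha_1>0$, and $D\ge2$ branches decay rapidly on $i\R$. Their combinations with $\beta_{\bar\omega}=\overline{\beta_\omega}$ form a real vector space of dimension $D$. Some nonzero $y$ in it satisfies the $D-1$ real conditions $y(0)=\dots=y^{(D-2)}(0)=0$. The companion \eqref{comp} then has the same first $D-2$ moments as $X$.
\end{rem}

\noindent
We close with two subfamilies.

\begin{exmp}[CGMY distributions]
Let $X\sim\text{TSD}(m,\alpha,\lambda_1,m,\alpha,\lambda_2)$ with $\alpha\in[0,1)$. By Theorem \ref{main}, a characterizing polynomial Stein operator exists if and only if
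\[
\alpha\in\{0,\ 1/2,\ 2/3,\ 3/4\}.
\]
For $\alpha=1/3$, the companion in Case 3 has an atom at the origin, although $X$ has a smooth density. For $\alpha=p/q$ in lowest terms with $q\ge5$, \eqref{rho} shows that every branch with $j=k$ and $4|j|<q$ decays rapidly. By Remark \ref{moments}, some companion shares the first $2\lceil q/4\rceil-3$ moments of $X$. Hence no fixed number of initial moments restores the characterization for all rational $\alpha$.
\end{exmp}

\begin{exmp}[Differences of inverse Gaussian rvs]
Let $\alpha_1=\alpha_2=1/2$. By Theorem \ref{size}, the least order and the least degree of a nonzero polynomial Stein operator are both $4$. A characterizing one exists if and only if $m_1=m_2$. For $m_1>m_2$, write $\phi_{ts}=\phi_1\phi_2$, where $\phi_1$ and $\phi_2$ come from the positive and negative halves of $\nu_{ts}$. Then $\phi_1(z)/\phi_2(z)$ is a positive multiple of $M_{(1,-1)}(iz)$. So, for small $\varepsilon>0$,
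\[
(1-\varepsilon)\,\phi_1(z)\phi_2(z)+\varepsilon\,\frac{\phi_1(z)}{\phi_2(z)}
\]
is the cf of a different distribution that satisfies every polynomial Stein identity of $X$.
\end{exmp}

\end{document}
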